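# Nonlinear Bregman widths of density matrices and a fractional Tverberg theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

By the duality of Della Pietra, Della Pietra, and Lafferty, in the form proved by Bauschke, a Bregman projection onto linear constraints is also a best approximation from a family that is usually nonconvex. It thus recovers a point approximately from $k$ linear measurements. One may ask whether $k$ nonlinear measurements can do better.

We study this question for the von Neumann entropy on the $d\times d$ density matrices. Every continuous map from this set to $\mathbb R^k$ is shown to have a fibre whose supports admit a fractional packing of weight at least $d^2/(k+1+d)$. Hence every decoder has worst-case relative entropy error at least $\ln(d^2/(k+1+d))$. Bregman projections onto suitable affine subspaces come within $\ln 3$ of the best continuous scheme for every $k$, and within $o(1)$ if $k=o(d)$ or $d\ll k\ll d^2$. For even $d$, the least number of continuous measurements permitting error $\ln 2$ is exactly $d(d-1)/2-1$. Corresponding bounds hold for every divergence that is monotone under quantum channels.

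*Keywords:* Borsuk–Ulam theorem; Bregman projection; Density matrix; Nonlinear width; Tverberg theorem; von Neumann entropy

## 1. Introduction

Our setting is the following:

$$X \text{ is the space of Hermitian } d\times d \text{ matrices } (d\geqslant 2), \text{ with } \langle x,y\rangle=\operatorname{tr}(xy),$$

and $f$ is the negative *von Neumann entropy*,

$$f(x)=\operatorname{tr}(x\ln x-x)\ \text{ if } x\succeq 0,\qquad f(x)=+\infty\ \text{ otherwise}.$$

This function is Legendre, with $\nabla f=\ln$ and $\nabla f^*=\exp$ [10]. On the set of *density matrices*

$$C=\{x\in X: x\succeq 0,\ \operatorname{tr}x=1\},$$

the Bregman distance $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ is the relative entropy $\operatorname{tr}x(\ln x-\ln y)$. For singular $y\in C$, it is computed on $\operatorname{ran}y$ if $\operatorname{ran}x\subseteq\operatorname{ran}y$, and it is $+\infty$ otherwise.

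Let $K\subseteq X$ be a closed convex cone with positive dual cone $K^\oplus$, and let $x_0,y_0\succ0$. Extending a characterization suggested by Della Pietra et al. [3], Bauschke [2, Theorem 3.1] showed that the Bregman projection $P^f_{K+x_0}(y_0)$ minimizes $D_f(x_0,\cdot)$ over

$$S=\exp(\ln y_0+K^\oplus).$$

The smallest worst-case error that such projections achieve with $k$ measurements is therefore

$$w_k=\inf_{K,\,y_0}\ \sup_{x\in C}\ \inf_{y\in S}D_f(x,y),$$

where $K$ is subject to $\dim\operatorname{span}(K^\oplus\cup\{I\})\leqslant k+1$.

*Can any other continuous way of taking $k$ measurements do substantially better?*

In the spirit of DeVore, Howard, and Micchelli [4], define the *nonlinear width*

$$\delta_k=\inf_{a,\,b}\ \sup_{x\in C}D_f\bigl(x,b(a(x))\bigr),\tag{1}$$

where $a:C\to\mathbb R^k$ is continuous and $b:\mathbb R^k\to C$ is arbitrary. Both widths vanish for $k\geqslant d^2-1$, so we always assume that

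$$n:=k+1\in\{1,\dots,d^2\}.$$

Put

$$c_k=\max_{s\in\{1,2,\dots\}}\frac{s(2d+1)-n}{s(s+1)}\qquad\text{and}\qquad r_k=\left\lceil\frac{d}{\max\{1,\lfloor n/d\rfloor\}}\right\rceil .$$

We shall prove that

$$\ln\frac{d^2}{n+d}\ \leqslant\ \ln c_k\ \leqslant\ \delta_k\ \leqslant\ w_k\ \leqslant\ \ln r_k.\tag{2}$$

The two ends differ by $o(1)$ if $k=o(d)$, and also if $d\ll k\ll d^2$.

The lower bound comes from a geometric result in which $f$ does not appear. Write $\Pi(x)$ for the orthogonal projection onto $\operatorname{ran}x$. Our main theorem provides, for every continuous $a$, matrices $x_i$ in a single fibre of $a$ and weights $\mu_i\geqslant0$ such that

$$\sum_i\mu_i\Pi(x_i)\preceq I\qquad\text{and}\qquad\sum_i\mu_i=c_k.\tag{3}$$

If all weights were $1$, the $x_i$ would have orthogonal ranges. Thus (3) is a fractional, noncommutative form of the topological Tverberg theorem.

To find the $x_i$, we run $s$ random walks in $\mathbb C^d$ along a binary tree. Each walk spends part of a covariance budget and passes the average remainder to the next. As long as all squared lengths stay at most $c$, the $j$th walk keeps, on average, at least $2(d-jc)+1$ real directions in which it can move. We show that in total only $n$ such directions can survive. For $c<c_k$ this forces some walk past squared length $c$. A Borsuk–Ulam theorem then places the resulting matrices in one fibre.

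For probability vectors on $N$ points, Rauh [15, Theorem 28] proved that a $k$-dimensional exponential family has worst-case error at least $\ln(N/(k+1))$, which is attained when $k+1$ divides $N$. The worst approximated points are studied in [16] for Bregman families, and in [19] for quantum Gibbs families. For linear measurements of matrices, the rank bound of Barvinok and Pataki ([1,14]; see also [19]) leads to the lower bound $\frac12\ln(d^2/n)$. Applying Tverberg's theorem to diagonal matrices, as Knill, Laflamme, and Viola [9] do, leads to $\ln(d/n)$. We know of no earlier result of the form (3) with weight of order $d^2/(k+d)$, nor of an asymptotically sharp bound for $\delta_k$.

The topological tool we use is due to Gromov [5] (see also Memarian [13]). Walks in which some directions are frozen are familiar from Lovett and Meka [12], and Klartag [8] has used martingales to prove waist inequalities.

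Section 2 collects the auxiliary results. We prove (3) in Section 3. Section 4 contains the matching Bregman projections, the proof of (2), and the exact threshold for error $\ln2$.

## 2. Tools

### 2.1. Divergences and widths

**Definition 2.1** (Monotone divergence). Suppose $D$ assigns a value in $[0,+\infty]$ to each pair of density matrices of the same, arbitrary, size. Then $D$ is *monotone* if $D(\Phi x,\Phi y)\leqslant D(x,y)$ for every completely positive trace-preserving map $\Phi$. We define $\delta_k(D)$ by (1) with $D$ in place of $D_f$, and we put

$$h_D(c)=D\bigl(\operatorname{diag}(1,0),\operatorname{diag}(1/c,\,1-1/c)\bigr)\qquad(c\geqslant1).$$

**Example 2.2.** The following divergences are monotone:

- the relative entropy $D_f$ [11], with $h_D(c)=\ln c$;
- the trace distance $\frac12\operatorname{tr}|x-y|$, with $h_D(c)=1-1/c$.

The next comparison with binary distributions is standard.

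**Fact 2.3.** *Suppose $D$ is monotone, $x,y\in C$, and $c\geqslant1$.*

(i) *If $\langle y,\Pi(x)\rangle\leqslant1/c$, then $D(x,y)\geqslant h_D(c)$.*

(ii) *If $x\preceq cy$, then $D(x,y)\leqslant h_D(c)$.*

**Proof.** (i) Choose $t\in[0,1]$ so that $U=\Pi(x)+t(I-\Pi(x))$ satisfies $\langle y,U\rangle=1/c$. Use $\Phi u=\operatorname{diag}(\operatorname{tr}uU,\operatorname{tr}u(I-U))$.

(ii) Write $y=x/c+(1-1/c)x'$ with $x'\in C$. Use $\Phi u=u_{11}x+u_{22}x'$. □

**Lemma 2.4.** $\delta_k\leqslant w_k$.

**Proof.** Take $K$ and $y_0$ as in the definition of $w_k$. There is a linear map $a:X\to\mathbb R^k$ such that $x-x'\perp K^\oplus$ whenever $x,x'\in C$ and $a(x)=a(x')$. For such $x,x'$, the difference

$$D_f(x,y)-D_f(x',y)=f(x)-f(x')-\langle\ln y_0,x-x'\rangle$$

does not depend on $y\in S$. Given $\varepsilon>0$, a single $y\in S$ is thus an $\varepsilon$-minimizer for all points of a fibre of $a|_C$. Decode this fibre as $y/\operatorname{tr}y$. Normalizing does not increase the error, because

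$$D_f(x,y)-D_f(x,y/\operatorname{tr}y)=\operatorname{tr}y-1-\ln\operatorname{tr}y\geqslant0 .\qquad\square$$

No constraint qualification was needed here: $x$ may be singular.

### 2.2. A Borsuk–Ulam theorem on a tree

Consider the complete rooted binary tree of depth $T\geqslant1$. Let $\Xi$ be the set of labelings $\xi$ of its nonroot vertices by points of the unit sphere $\mathbb S^n\subseteq\mathbb R^{n+1}$ such that siblings receive opposite labels. Then $\Xi\cong(\mathbb S^n)^{2^T-1}$. The automorphism group $G$ of the rooted tree has order $2^{2^T-1}$, and it acts on $\Xi$ by $(\gamma\xi)(v)=\xi(\gamma^{-1}v)$.

**Fact 2.5** (Gromov [5]; see [13]). *Suppose that for each leaf $\ell$ we are given a continuous map $F_\ell:\Xi\to\mathbb R^n$, and that $F_{\gamma\ell}(\gamma\xi)=F_\ell(\xi)$ for all $\gamma\in G$, all $\ell$, and all $\xi$. Then there is $\xi\in\Xi$ for which all the vectors $F_\ell(\xi)$ coincide.*

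**Proof.** We recall the argument. The action on $\Xi$ is free, since a moved vertex of least depth is sent to its sibling. Let $W$ be the space of labelings by vectors of $\mathbb R^n$, again with opposite labels on siblings. Equivariant maps $\Xi\to W$ are the sections of the vector bundle $(\Xi\times W)/G$ over the closed manifold $\Xi/G$. The rank of this bundle equals $\dim\Xi$.

Deleting the last coordinate of every label gives an equivariant map with $2^{2^T-1}$ zeros. They are nondegenerate and form one orbit. So the bundle has a transversal section with exactly one zero. Since the parity of the number of zeros is invariant, every continuous section vanishes somewhere.

Now label $v$ by the sum of $F_\ell(\xi)$ over the leaves of the subtree at $v$, minus the corresponding sum for its sibling. At a zero of this map, induction from the leaves to the root shows that $F_\ell(\xi)$ is constant on every subtree. □

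## 3. Fibres of a continuous map

In this section:

- $C$ is the set of $d\times d$ density matrices;
- $a:C\to\mathbb R^k$ is continuous, and $n=k+1\leqslant d^2$;
- $\tilde a(x)=(\operatorname{tr}x)\,\bigl(1,a(x/\operatorname{tr}x)\bigr)\in\mathbb R^n$ for nonzero $x\succeq0$, and $\tilde a(0)=0$.

As $a$ is bounded, $\tilde a$ is continuous on the positive semidefinite cone. We write $x_+$ for the positive part of $x\in X$.

**Theorem 3.1** (Fractional Tverberg theorem for density matrices). *There are $x_1,\dots,x_m\in C$ and $\mu_1,\dots,\mu_m\geqslant0$ such that:*

(i) $a(x_1)=\dots=a(x_m)$.

(ii) $\sum_i\mu_i\Pi(x_i)\preceq I$.

(iii) $\sum_i\mu_i=c_k$.

*Moreover,*

$$c_k\geqslant\max\Bigl\{1,\frac{d^2}{n+d}\Bigr\}.\tag{4}$$

**Proof.** The choice $s=d$ gives $c_k\geqslant1$. If $\nu=n/d$ and $s=\lceil\nu\rceil$, then

$$(2s-\nu)(\nu+1)-s(s+1)=(s-\nu)\bigl(1-(s-\nu)\bigr)\geqslant0 .$$

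Hence $c_k\geqslant d(2s-\nu)/(s(s+1))\geqslant d/(\nu+1)$, which proves (4).

If $c_k=1$, a single matrix suffices. Otherwise fix $c\in[1,c_k)$. We first obtain (i) and (ii) with total weight $c$.

*Step 1: Parameters.* Let $s$ attain the maximum defining $c_k$. Regard $Y=(\mathbb C^d\times\mathbb R)^s$ as a real Euclidean space of dimension $q=s(2d+1)$. Because $c<c_k$, there is $\eta>0$ with

$$q-cs(s+1)>n+2q\eta.\tag{5}$$

In particular, $q\geqslant n+1$. The real-linear isometric embeddings $\mathbb R^{n+1}\to Y$ form a nonempty compact set. Let $J_1,\dots,J_M$ be an $\eta$-net of this set in the operator norm, and extend the list periodically by $J_{t+M}=J_t$. Choose an integer

$$p\geqslant 29Ms^2(c^2+d)/\eta^2,\tag{6}$$

and take the tree of Section 2.2 with depth $T=Mp$.

*Step 2: The walks.* Fix $\xi\in\Xi$. For a vertex $v$ of depth $t\geqslant1$, write

$$J_t\xi(v)=\bigl(u_j(v),\alpha_j(v)\bigr)_{j=1}^s .$$

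Then $|u_j(v)|\leqslant1$ and $|\alpha_j(v)|\leqslant1$. Let $v_0,\dots,v_T$ be a uniformly random path from the root to a leaf, and let $\mathbb E$ denote expectation over this path.

Set $B_1=I$. For $j=1,\dots,s$ in turn, suppose that $0\preceq B_j\preceq I$ has been defined. At the root, put $z_j=0\in\mathbb C^d$ and $N_j=B_j$. If $v$ is a child of $w$, put

$$\begin{aligned}
g_j(v)&=N_j(w)^{1/2}u_j(v),\\
z_j(v)&=\sqrt{1+\alpha_j(v)}\;z_j(w)+\sqrt{1-\alpha_j(v)}\;g_j(v),\\
N_j(v)&=N_j(w)-g_j(v)g_j(v)^*.
\end{aligned}$$

Since $N_j(v)=N_j(w)^{1/2}(I-u_j(v)u_j(v)^*)N_j(w)^{1/2}$, we have $0\preceq N_j(v)\preceq N_j(w)\preceq I$. Also $|g_j(v)|\leqslant1$. Once the whole tree has been processed, put

$$B_{j+1}=\mathbb E\,N_j(v_T).$$

Passing from $v$ to its sibling $v'$ changes the signs of $g_j$ and $\alpha_j$. Consequently,

$$\tfrac12\bigl(z_j(v)z_j(v)^*+z_j(v')z_j(v')^*\bigr)=z_j(w)z_j(w)^*+g_j(v)g_j(v)^*.\tag{7}$$

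Thus $z_jz_j^*+N_j$ is a martingale along the path, and

$$\mathbb E\,z_j(v_t)z_j(v_t)^*+\mathbb E\,N_j(v_t)=B_j\qquad(0\leqslant t\leqslant T).\tag{8}$$

For each leaf $\ell$, let $Q_\ell=\sum_jz_j(\ell)z_j(\ell)^*$. By (8),

$$2^{-T}\sum_\ell Q_\ell=\sum_{j=1}^s(B_j-B_{j+1})\preceq I.\tag{9}$$

All these objects depend continuously on $\xi$. Induction on $j$ shows that each $B_j$ is $G$-invariant and that $z_j(\gamma v;\gamma\xi)=z_j(v;\xi)$. Hence $Q_{\gamma\ell}(\gamma\xi)=Q_\ell(\xi)$.

*Step 3: For every $\xi$, there are $j$ and a leaf $\ell$ with $|z_j(\ell)|^2>c$.* Suppose this fails for some $\xi$. Taking traces in (7) and working back from the leaves, we get $|z_j(v)|^2\leqslant c$ at every vertex. By (8), also

$$\operatorname{tr}B_j\geqslant d-(j-1)c .$$

Define a random symmetric operator $A_t$ on $Y$ by

$$A_t(u_j,\alpha_j)_{j=1}^s=\Bigl(N_j(v_t)u_j,\ \frac{|z_j(v_t)|^2}{c}\,\alpha_j\Bigr)_{j=1}^s .$$

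Its eigenvalues lie in $[0,1]$. Its trace as a real operator is

$$\operatorname{Tr}A_t=\sum_j\bigl(2\operatorname{tr}N_j(v_t)+|z_j(v_t)|^2/c\bigr).$$

So (8) gives, for every $t$,

$$\begin{aligned}
\mathbb E\operatorname{Tr}A_t&=\sum_{j=1}^s\Bigl(2\operatorname{tr}B_j-\bigl(2-\tfrac1c\bigr)\mathbb E|z_j(v_t)|^2\Bigr)\\
&\geqslant\sum_{j=1}^s\bigl(2(d-jc)+1\bigr)=q-cs(s+1).
\end{aligned}\tag{10}$$

We shall contradict (10) by showing that the quantities

$$e_t=|A_{t-1}J_t\xi(v_t)|+\|A_t-A_{t-1}\|\qquad(1\leqslant t\leqslant T)$$

are small on average during some period of length $M$.

For given $j$ and $t$, abbreviate $z=z_j(v_{t-1})$, $g=g_j(v_t)$, and $\alpha=\alpha_j(v_t)$. Then

$$|z_j(v_t)|^2=|z|^2+|g|^2+\Delta_{j,t},\qquad\Delta_{j,t}:=\alpha(|z|^2-|g|^2)+2\sqrt{1-\alpha^2}\,\operatorname{Re}(z^*g).\tag{11}$$

The term $\Delta_{j,t}$ has opposite values at the two children of $v_{t-1}$, while $|z|^2+|g|^2$ has the same value at both. Therefore

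$$\mathbb E|z_j(v_t)|^4\geqslant\mathbb E|z_j(v_{t-1})|^4+\mathbb E\Delta_{j,t}^2 .$$

Telescoping this inequality, and likewise the decrease of $\operatorname{tr}N_j$, we obtain

$$\sum_t\mathbb E\Delta_{j,t}^2\leqslant c^2\qquad\text{and}\qquad\sum_t|g_j(v_t)|^2\leqslant d.\tag{12}$$

Next, $|N_j(v_{t-1})u_j(v_t)|\leqslant|g|$, because $N_j\preceq I$. Since $c\geqslant1$, $|z|\leqslant\sqrt c$, and $|g|\leqslant1$, Eq. (11) yields

$$\frac{|\alpha|\,|z|^2}{c}\leqslant|\Delta_{j,t}|+3|g|\qquad\text{and}\qquad\frac{\bigl||z_j(v_t)|^2-|z|^2\bigr|}{c}\leqslant|\Delta_{j,t}|+|g| .$$

Also $\|N_j(v_t)-N_j(v_{t-1})\|\leqslant|g|$, and the norm of a block diagonal operator is the largest norm of a block. Altogether,

$$e_t\leqslant\sum_j\bigl(2|\Delta_{j,t}|+5|g_j(v_t)|\bigr).$$

By the Cauchy–Schwarz inequality and (12),

$$\sum_{t=1}^T\mathbb E\,e_t^2\leqslant29s^2(c^2+d).$$

In view of (6), one of the $p$ periods, say $\mathcal I=\{t_0+1,\dots,t_0+M\}$, satisfies $\sum_{t\in\mathcal I}\mathbb E e_t^2\leqslant\eta^2/M$. Hence

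$$\mathbb E\sum_{t\in\mathcal I}e_t\leqslant\eta.\tag{13}$$

Now fix a path. Let $\beta$ be the $(n+1)$st largest eigenvalue of $A_{t_0}$. Let $J$ map $\mathbb R^{n+1}$ isometrically onto a span of eigenvectors for the $n+1$ largest eigenvalues, so that $|A_{t_0}J\theta|\geqslant\beta$ for every $\theta\in\mathbb S^n$. Some $t\in\mathcal I$ has $\|J_t-J\|\leqslant\eta$. For this $t$,

$$\beta\leqslant|A_{t_0}J\xi(v_t)|\leqslant\eta+\|A_{t_0}-A_{t-1}\|+|A_{t-1}J_t\xi(v_t)|\leqslant\eta+\sum_{\tau\in\mathcal I}e_\tau .$$

So $\mathbb E\beta\leqslant2\eta$ by (13). As $\operatorname{Tr}A_{t_0}\leqslant n+q\beta$, we conclude that $\mathbb E\operatorname{Tr}A_{t_0}\leqslant n+2q\eta$. This contradicts (5) and (10), and Step 3 is complete.

*Step 4: A common fibre.* Put $Z_\ell=(Q_\ell-cI)_+$ and apply Fact 2.5 to $F_\ell=\tilde a(Z_\ell)$. We obtain $\xi$ for which all the vectors $\tilde a(Z_\ell)$ agree. In particular, the $Z_\ell$ have a common trace. This trace is positive, since by Step 3 some $Q_\ell$ has an eigenvalue greater than $c$. Therefore the density matrices

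$$x_\ell=Z_\ell/\operatorname{tr}Z_\ell$$

are well defined and lie in one fibre of $a$.

The projection $\Pi(x_\ell)$ is the spectral projection of $Q_\ell\succeq0$ for the interval $(c,\infty)$. Hence $c\,\Pi(x_\ell)\preceq Q_\ell$. By (9), the weights $\mu_\ell=c\,2^{-T}$ satisfy (ii), and their sum is $c$.

*Step 5: The limit $c\uparrow c_k$.* By Carathéodory's theorem in $X$, for each $c$ we may reduce to $m=d^2+1$ matrices without changing $\sum\mu_i\Pi(x_i)$ or $\sum\mu_i$. Along a suitable sequence $c\uparrow c_k$, the weights, the matrices, and their range projections converge, say to $\bar\mu_i$, $\bar x_i$, and $\bar\Pi_i$. Each $\bar\Pi_i$ is an orthogonal projection with $\bar\Pi_i\bar x_i=\bar x_i$, so $\Pi(\bar x_i)\preceq\bar\Pi_i$. Thus (i)–(iii) hold for the limits. □

**Remark 3.2** (Comparison with the simplex). If $N\geqslant(r-1)(k+1)+1$, then an affine map from the simplex with $N$ vertices to $\mathbb R^k$ identifies $r$ points with disjoint supports [18]. The same holds for continuous maps when $r$ is a prime power (see [17]). For $k\gg d$, the role of $N$ in Theorem 3.1 is played by the dimension $d^2$, although no more than $d$ density matrices can have orthogonal ranges.

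A fractional packing also yields many matrices in one fibre that can be told apart by a quantum measurement. The proof uses the square-root measurement, as in [6].

**Corollary 3.3** (Distinguishable states in a fibre). *For every $m\geqslant1$ there are $y_1,\dots,y_m$ in one fibre of $a$, not necessarily distinct, and $U_1,\dots,U_m\succeq0$ with $\sum_iU_i\preceq I$, such that*

$$\frac1m\sum_{i=1}^m\langle U_i,y_i\rangle\geqslant\frac{c_k}{c_k+m-1}.$$

*In particular, the left side is at least $1-\varepsilon$ whenever $m\leqslant1+\varepsilon d^2/(n+d)$.*

**Proof.** Draw the $y_i$ independently from the matrices of Theorem 3.1, with probabilities proportional to their weights. Put $H=\sum_i\Pi(y_i)$. The expectation of $\Pi(y_i)$ is at most $I/c_k$, so some outcome satisfies

$$\frac1m\sum_i\langle H,y_i\rangle\leqslant1+\frac{m-1}{c_k}.$$

Let $U_i=H^{-1/2}\Pi(y_i)H^{-1/2}$, with the inverse taken on $\operatorname{ran}H$. Then $\langle U_i,y_i\rangle$ is the squared Hilbert–Schmidt norm of $\Pi(y_i)H^{-1/2}y_i^{1/2}$. Pairing this matrix with $y_i^{1/2}$ and then using Jensen's inequality, we find

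$$\langle U_i,y_i\rangle\geqslant\langle H^{-1/2},y_i\rangle^2\geqslant1/\langle H,y_i\rangle .$$

Convexity of $t\mapsto1/t$ finishes the proof. □

**Remark 3.4** (Real matrices). For real symmetric density matrices, run the walks in $\mathbb R^d$. Then $\operatorname{tr}N_j$ is counted once in $\operatorname{Tr}A_t$, and the bound in (10) becomes $\sum_j(d-jc+1)$. Items (i)–(iii) of Theorem 3.1 follow with $c_k$ replaced by $\max_s2(s(d+1)-n)/(s(s+1))$.

## 4. Bregman projections onto affine subspaces

We keep the assumption $n=k+1\leqslant d^2$. For the upper bounds, we specialize the data of Section 1 to

- $y_0=I$ and $K=V^\perp$, where $V$ is a linear subspace of $X$ containing $I$.

Thus $S=\exp V$. Let $E$ denote the orthogonal projection of $X$ onto $V$. The subspaces below are classical; the matrix inequality in case (ii) is the pinching inequality [7].

**Lemma 4.1.** *In each of the following cases, there is a subspace $V$ of the stated dimension such that $E(C)\subseteq C$ and $x\preceq rE(x)$ for all $x\in C$:*

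(i) *$r=d$ and $\dim V=1$.*

(ii) *$d=d_1+\dots+d_r$ with positive integers $d_i$, and $\dim V=\sum_id_i^2$.*

(iii) *$r$ is an even divisor of $d$, and $\dim V=d^2/r-d/2$.*

*Moreover, $E(x)=P^f_{K+x}(I)$ for positive definite $x\in C$, and $\inf_{y\in S}D_f(x,y)\leqslant\ln r$ for all $x\in C$.*

**Proof.** (i) Take $V=\mathbb RI$.

(ii) Let $V$ consist of the block diagonal matrices with block sizes $d_1,\dots,d_r$. Let $u$ act on the $j$th block as multiplication by $e^{2\pi\mathrm ij/r}$. Then $E(x)=\frac1r\sum_{l=0}^{r-1}u^lxu^{-l}\succeq x/r$ for $x\in C$.

(iii) Put $m=d/r$, and let $E_0$ be the map from (ii) for $r/2$ blocks of size $2m$. Let $\Omega$ be the direct sum of $d/2$ copies of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and put $\Theta(x)=\Omega x^{\mathsf T}\Omega^{-1}$. This is an isometric involution of $X$. It preserves positivity and trace, and it commutes with $E_0$.

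Let $V$ be the common fixed space of $E_0$ and $\Theta$. For $x\in C$,

$$E(x)=\tfrac12\bigl(E_0x+\Theta E_0x\bigr)\succeq\tfrac12E_0x\succeq x/r .$$

The equation $\Theta(x)=x$ says that $x\Omega$ is antisymmetric. On each block, its complex solutions form a space of complex dimension $m(2m-1)$ that is closed under adjoints. Hence $\dim V=\frac r2m(2m-1)=d^2/r-d/2$.

In all three cases $V$ is closed under the functional calculus, so $S=\{y\in V:y\succ0\}$. If $x\in C$ is positive definite, then $E(x)\in(K+x)\cap S$, and [2, Theorem 4.1(iii)] identifies $E(x)$ as the Bregman projection. For arbitrary $x\in C$ and $0<\varepsilon<1$, the matrix $y=(1-\varepsilon)E(x)+\varepsilon I/d$ lies in $S$ and satisfies $x\preceq ry/(1-\varepsilon)$. Apply Fact 2.3(ii) and let $\varepsilon\to0$. □

**Theorem 4.2** (Widths of the density matrices). *For every monotone divergence $D$,*

$$h_D(c_k)\leqslant\delta_k(D)\leqslant h_D(r_k).$$

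*For the relative entropy, all the inequalities in (2) hold. Moreover:*

(i) *$r_k\leqslant3c_k$, and hence $w_k-\delta_k\leqslant\ln3$.*

(ii) *Suppose $d\to\infty$ and either $k/d\to0$, or both $k/d\to\infty$ and $k/d^2\to0$. Then $r_k/c_k\to1$, and both $\delta_k$ and $w_k$ equal*

$$\ln\frac{d^2}{k+d}+o(1).$$

**Proof.** Given $a$ and $b$, take $x_i$ and $\mu_i$ from Theorem 3.1, and let $y=b(a(x_1))$. Then $\sum_i\mu_i\langle y,\Pi(x_i)\rangle\leqslant1$. So $\langle y,\Pi(x_i)\rangle\leqslant1/c_k$ for some $i$, and Fact 2.3(i) gives the lower bound.

Put $m=\max\{1,\lfloor n/d\rfloor\}$. If $n<d$, use Lemma 4.1(i). Otherwise use Lemma 4.1(ii) with $r_k=\lceil d/m\rceil$ blocks of size at most $m$, so that $\dim V\leqslant md\leqslant n$. In either case, $E|_C$ is determined by $k$ linear measurements. Fact 2.3(ii) gives $\delta_k(D)\leqslant h_D(r_k)$, and Lemma 4.1 gives $w_k\leqslant\ln r_k$. Together with (4) and Lemma 2.4, this proves (2).

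(i) Since $n<(m+1)d$, we have $c_k\geqslant d/(m+2)$ by (4). If $m=1$, then $r_k=d\leqslant3c_k$. If $m\geqslant2$, then $r_k\leqslant d/m+1\leqslant2c_k+1\leqslant3c_k$.

(ii) In the first case, $r_k=d$ eventually. In the second, $r_k\sim d^2/n$. In both cases $r_k\sim d^2/(n+d)\sim d^2/(k+d)$, and (2) applies. □

For a prescribed error $\ln r$ with $r$ dividing $d$, the required number of measurements is determined to within less than $d$. For $r=2$ it is determined exactly.

**Theorem 4.3** (The number of measurements). *Suppose the positive integer $r$ divides $d$, and let $\kappa$ be the least $k$ with $\delta_k\leqslant\ln r$. Then*

$$\frac{d^2}r-d+\frac dr\ \leqslant\ \kappa+1\ \leqslant\ \begin{cases}d^2/r-d/2&\text{if $r$ is even},\\ d^2/r&\text{if $r$ is odd}.\end{cases}$$

*The same bounds hold for the least $k$ with $w_k\leqslant\ln r$. Moreover, for even $d$ the following are equivalent:*

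(i) $\delta_k=\ln2$.

(ii) $w_k=\ln2$.

(iii) $d(d-1)/2-1\leqslant k\leqslant d^2-2$.

**Proof.** The upper bounds follow from Lemmas 2.4 and 4.1. If $\delta_k\leqslant\ln r$, then $c_k\leqslant r$ by (2). Taking $s=d/r$ in the definition of $c_k$, we get

$$n\geqslant s(2d+1)-rs(s+1)=\frac{d^2}r-d+\frac dr .$$

Now let $d$ be even. For $r=2$, the lower and upper bounds both equal $d(d-1)/2$. So each width is at most $\ln2$ precisely when $k\geqslant d(d-1)/2-1$. Both widths vanish for $k=d^2-1$.

It remains to show that $\delta_k\geqslant\ln2$ when $k\leqslant d^2-2$. In this case the unit sphere of $X$ has dimension at least $n$. By the classical Borsuk–Ulam theorem, some $u\neq0$ satisfies $\tilde a(u_+)=\tilde a((-u)_+)$. After normalization, $u_+$ and $(-u)_+$ lie in one fibre of $a$ and have orthogonal ranges. Whatever the decoder returns, Fact 2.3(i) applies to one of them with $c=2$. □

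**Remark 4.4** (Sharpness of Theorem 3.1). Let $E$ and $r$ be as in Lemma 4.1, and suppose $E(x_i)=y$ for all $i$. Then $\langle y,\Pi(x_i)\rangle\geqslant1/r$. Pairing $\sum_i\mu_i\Pi(x_i)\preceq I$ with $y$ gives $\sum_i\mu_i\leqslant r$. Thus the weight $c_k$ is exactly optimal for $n=1$, for $n=d^2$, and, when $d$ is even, for $n=d(d-1)/2$. It is asymptotically optimal in the two regimes of Theorem 4.2(ii).

In Corollary 3.3, the same fibres allow an average success probability of at most $r/m$. So the order $d^2/(k+d)$ for the number of distinguishable states cannot be improved.

**Remark 4.5** (Other Legendre functions). Let $\varphi$ be a Legendre function on $\mathbb R$ that is finite on $[0,1]$ and satisfies $\varphi(0)=0$. Put $\psi(x)=\operatorname{tr}\varphi(x)$. With the data of Theorem 3.1, let $\bar x=\sum_i\mu_ix_i/c_k$.

By Theorem 3.1(ii), each eigenvalue of $\bar x$ is a combination of the nonzero eigenvalues of the matrices $x_i/c_k$, with nonnegative coefficients of sum at most $1$. These coefficients are $\mu_i$ times squared overlaps of eigenvectors. Applying Jensen's inequality and summing over an eigenbasis of $\bar x$ gives $\psi(\bar x)\leqslant\sum_i\mu_i\psi(x_i/c_k)$. Hence, for every $y\in\operatorname{int}\operatorname{dom}\psi$,

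$$\max_iD_\psi(x_i,y)\geqslant\sum_i\frac{\mu_i}{c_k}\psi(x_i)-\psi(\bar x)\geqslant\min_{x\in C}\bigl(\psi(x)-c_k\psi(x/c_k)\bigr).$$

For $\psi=f$, the right side is $\ln c_k$. We do not claim that this bound is sharp for other $\varphi$.

**Remark 4.6** (Limitations). Continuity of $a$ is essential, since $C$ injects into $\mathbb R$ as a set. When $k$ is proportional to $d$ or to $d^2$, our upper and lower bounds for the widths in general still differ, by at most $\ln3$. We also leave open whether some fibre always contains a constant multiple of $c_k$ matrices with exactly orthogonal ranges.

**Example 4.7** (Two qubits). Let $d=4$, so that $C$ has dimension $15$. By Lemma 4.1(iii), the Bregman projection determined by five suitable linear measurements has error at most $\ln2$. Since $c_4=13/6$, any four continuous measurements incur a worst-case error of at least $\ln(13/6)>\ln2$. By Theorem 4.3, even fourteen continuous measurements cannot bring the worst-case error below $\ln2$.
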